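# Lower Bounds for Wasserstein Two-Sample Tests with Arbitrary Projectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel projected Wasserstein (KPW) test passes two held-out samples of size $n$ through a nonlinear projector and runs a permutation test on their optimal transport cost. We bound its power for all kernels, all projection dimensions and, more generally, all ground costs. The cost must be chosen without the held-out data and take at most $Q$ values, as it does in finite precision. The number $Q$ enters only through $\ell=\log(nQ)$.

For every family of alternatives with likelihood ratios in $[1/2,3/2]$, the mean $p$-value obeys the information-contraction bound of a protocol that reads $O(\ell)$ bits per observation. With an untrained projector, detecting a change of size $\theta\le1/2$ in one of $D$ independent coordinates therefore requires $n\gtrsim D/(\theta^2\ell)$, although another test needs only $O(\theta^{-2}\log D)$ observations. For a Gaussian mean shift of norm at least $\theta$, with $\theta\le1$, and a projector trained on $n_0$ observations per distribution, we prove $n\gtrsim\theta^{-2}\max\{1,D/(\ell+n_0\theta^2)\}$. Two-valued scalar projectors attain both bounds up to the factor $\ell$. For thresholds calibrated on reference data, a version of the general bound holds for every nonnegative real cost.

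## I. INTRODUCTION

A two-sample test decides whether two collections of observations share a distribution. The Wasserstein distance is an attractive statistic for this task because the ground cost can encode any geometry that the analyst considers relevant [6]. With the Euclidean cost, its empirical version converges slowly in high dimension. The usual remedy is to change the cost by first applying a linear [2], kernel-based [1] or otherwise learned map.

The KPW test of Wang, Gao and Xie [1] is a flexible procedure of this kind. It learns a map $f:\mathbb R^D\to\mathbb R^d$ in a vector-valued reproducing kernel Hilbert space, and then compares projected held-out samples by optimal transport. Its authors leave open the best choice of the kernel and of $d$. Behind this lies a more basic question: how powerful can a transport test become when its geometry is chosen in the best possible way?

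There is no apparent bottleneck. The projector may be injective, $d$ may be unbounded, and the transport problem reads all $n^2$ pairwise costs. Kernel tests read the same number of pairwise quantities, and they are rate-optimal for Gaussian mean shifts [7].

In this paper, we show that the minimization over couplings is itself a bottleneck. We consider equal held-out sample sizes and costs chosen without the held-out data. For permutation tests we also assume that the cost takes at most $Q$ values, and we write $\ell=\log(nQ)$. Our contributions are the following.

- We prove a lower bound for all such costs and all families of alternatives with likelihood ratios in $[1/2,3/2]$ (Theorem 2). For a change of constant size in one unknown coordinate, every untrained Wasserstein test needs $n\ell\gtrsim D$, while $O(\log D)$ observations suffice for a coordinatewise test.
- For Gaussian mean shifts with separation $\theta\le1$, we determine the trade-off between training and held-out sample sizes up to the factor $\ell$ (Theorem 3 and Corollary 2). No kernel, projection dimension or training algorithm improves by more than this factor on the indicator of one halfspace.
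- For thresholds calibrated on reference data, as in change-point detection with a pre-trained projector, we remove the assumption on $Q$ from the general bound (Theorem 4).

These results are consistent with the good empirical performance reported in [1]. With enough training data, a split test can be rate-optimal. Our bounds show that in the two models above this must be achieved by the training stage, because the transport stage cannot make up for missing training data.

**Related Work.** Guarantees for projected transport tests usually measure the alternative in the distance used by the test. Examples are the dimension-free bounds for the kernel max-sliced distance [3] and the minimax analysis of the sliced Wasserstein test [5]. Hu and Lin [4] learn both projections and witness functions. Lower bounds such as [9] concern estimation of the Wasserstein distance. Slow estimation does not by itself imply low power, since permutation calibration removes the bias shared by all relabelings. We follow [7] in fixing the alternatives independently of the statistic. We know of no earlier bound that separates transport tests from unrestricted tests uniformly over ground costs.

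Our tools are closest to those of distributed inference [10–13]. The single-coordinate model is essentially Shamir's hide-and-seek problem [10], and Lemma 1(i) is a standard argument of that literature. It applies when each message depends on one observation. Transport costs depend on pairs, which is closer to bounded-collusion communication [15]. Lemmas 1(ii) and 2 handle this dependence and are our main technical results.

Several ingredients are borrowed. Short certificates for matching follow from classical linear programming [18], and nearly linear communication protocols appear in [14]. Conditionally independent copies are a standard device in information theory [16]. Integrating a second-order bound along a Gaussian path follows Raz and Tal [17]. Our upper bounds are elementary classifier tests of the kind studied in [19].

Section II describes the tests. Section III constructs certificates for their statistics. Section IV gives the bounds for permutation tests, Section V treats reference-calibrated thresholds, and Section VI concludes. Proofs are in the appendices.

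## II. PROBLEM SETUP

Let $x^n$ and $y^n$ be independent i.i.d. held-out samples from distributions $\mu$ and $\nu$ on $\mathbb R^D$. We test $H_0:\mu=\nu$. Write $(z_1,\dots,z_{2n})=(x^n,y^n)$ and $[n]=\{1,\dots,n\}$. All maps are jointly measurable, and logarithms are natural.

**Definition 1 (Wasserstein Statistic).** For a cost $c:\mathbb R^D\times\mathbb R^D\to\mathbb R$ and a set $A\subset[2n]$ of size $n$, let
$$
T(A)=\min_{\pi}\sum_{i\in A,\ j\notin A}\pi_{ij}\,c(z_i,z_j),
$$
where $\pi$ ranges over nonnegative matrices whose row and column sums equal $1/n$. The observed statistic is $T=T([n])$.

**Definition 2 (Wasserstein Permutation Test).** The test has three steps.

1. Choose $c$ by an arbitrary, possibly randomized, rule from $n_0\ge0$ separate training observations of each distribution.
2. Draw independent uniform $n$-subsets $A_1,\dots,A_{N_p}$ of $[2n]$, and set $T_t=T(A_t)$.
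3. Compute $p=N_p^{-1}\sum_t\mathbf 1\{T_t\ge T\}$, and reject when $p\le\alpha$.

We call the test *untrained* if $n_0=0$.

Algorithm 1 of [1] is the case $c(z,z')=\|f(z)-f(z')\|^2$, where $f$ approximately maximizes the KPW objective on the training data. We allow the cost to be tailored to the family of alternatives and even to $\nu$.

Fix $\alpha\in(0,0.1]$. A test *succeeds* on a family if its power is at least $0.9$ against every member. Success implies $\mathbb E[p]\le0.2$ for every member. In general,
$$
\mathbb P(p\le\alpha)\le\frac{1-\mathbb E[p]}{1-\alpha},
$$
so lower bounds on the mean $p$-value limit the power for every $N_p$.

**Assumption 1.** The chosen cost takes at most $Q\ge2$ distinct real values. These values may depend on the training data. We put $\ell=\log(nQ)$.

**Remark 1.** A cost stored in double precision satisfies Assumption 1 with $Q=2^{64}$. No smoothness, symmetry or metric property is required.

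Our bounds also cover exact costs in $[0,c_{\max}]$ if step 3 counts the events $T_t\ge T-\epsilon c_{\max}$. That $p$-value is at least the one obtained by rounding $c$ down to multiples of $\epsilon c_{\max}$, for which $Q\le1+1/\epsilon$. A KPW cost with $K(z,z)\preceq BI_d$ has $c_{\max}=4B$.

## III. CERTIFYING THE WASSERSTEIN STATISTIC

An optimal basis of a transport problem has only $2n-1$ edges. Once their costs are known, optimality can be checked separately on each remaining edge. Making the basis unique gives a partition of the set of cost matrices.

**Theorem 1 (Box Partition).** Let $\mathcal C\subset\mathbb R$ have at most $Q$ elements. Then $\mathcal C^{n\times n}$ can be partitioned into at most $(nQ)^{2n}$ boxes $\prod_{i,j}E_{ij}$, on each of which the optimal transport value with uniform marginals is constant.

The entries of a cost matrix are dependent, so we translate this statement into one about observations.

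**Definition 3 (Separable Statistic).** A finite-valued statistic $\tau(x_1,\dots,x_n)$ is *separable in* $I\subset[n]$ if, whenever the points outside $I$ are fixed, every level set of $\tau$ is a Cartesian product $\prod_{i\in I}C_i$.

Suppose the observations are independent and $\tau$ is separable in $I$. Given $\tau$ and the points outside $I$, the points in $I$ are then still independent. Each has its original law conditioned on its factor $C_i$.

**Proposition 1.** Under Assumption 1, fix $c$, $y^n$ and $A_1,\dots,A_r$. There is a statistic $\tau(x^n)$ that determines $(T,T_1,\dots,T_r)$ and takes at most $\exp(2(r+1)n\ell)$ values. Moreover, $[n]$ splits into at most $2^r$ groups such that $\tau$ is separable in each.

The mean $p$-value equals $\mathbb P(T_1\ge T)$, so it involves only $r=1$ and two groups.

## IV. PERFORMANCE LIMITS

### A. General Alternatives

Let $u$ be a random index with an arbitrary prior, and consider the alternatives $(\mu_u,\nu)$.

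**Assumption 2.** We have $d\mu_u=(1+\psi_u)\,d\nu$ with $|\psi_u|\le1/2$. The number $\kappa$ satisfies
$$
\mathbb E_u\Big(\int\psi_u\,dq\Big)^2\le\kappa\,\mathrm{KL}(q\,\|\,\nu)
\qquad\text{for every probability measure }q. \tag{1}
$$

The constant $\kappa$ measures how much evidence about a typical alternative can be obtained from one nat of information about an observation.

**Lemma 1 (Information Contraction).** Under Assumption 2, let $\tau(x^n)$ take at most $e^H$ values. Let $P_0^\tau$ and $P_u^\tau$ be its laws under $\nu^{\otimes n}$ and $\mu_u^{\otimes n}$.

(i) If $\tau$ is separable in $[n]$, then $\mathbb E_u\mathrm{KL}(P_0^\tau\|P_u^\tau)\le\kappa H$.

(ii) If $\tau$ is separable in $I$ and in $[n]\setminus I$, then $\mathbb E_u\mathrm{KL}(P_0^\tau\|P_u^\tau)\le12\kappa H$.

Part (ii) does not follow by applying part (i) twice. Once the first group has been switched to $\mu_u$, it may reveal $u$ completely, and the product sets for the second group may then adapt to $u$.

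We avoid this by replacing each point of the first group with a short list of conditional copies. The lists do not depend on $u$. Nevertheless, a sample for any $u$ can be extracted from them by rejection sampling, and they carry at most $3H$ nats about the second group.

**Theorem 2 (General Lower Bound).** Under Assumptions 1 and 2, every untrained Wasserstein permutation test satisfies
$$
\mathbb E[p]\ \ge\ \frac12-5\sqrt{\kappa\,n\,\ell},
$$
where the expectation is over $u$, the data and the randomness of the test.

As an application, let $\nu=\nu_0^{\otimes D}$, and let $h:\mathbb R\to\{-1,1\}$ have mean zero under $\nu_0$. For $0<\theta\le1/2$, define
$$
d\mu_k(x)=\big(1+\theta\,h(x[k])\big)\,d\nu(x),\qquad k\in[D], \tag{2}
$$
where $x[k]$ is the $k$-th coordinate. Depending on $h$, this describes a change of location, spread or shape in one unknown coordinate.

**Corollary 1 (Single-Coordinate Change).** Consider the family (2).

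(i) Under Assumption 1, an untrained Wasserstein permutation test can succeed only if $n\ell\ge D/(600\theta^2)$. A trained test can succeed only if $n\ell\ge1/(600\theta^2\rho)$, where $\rho$ is the best probability of guessing a uniformly random $k$ from the training data.

(ii) An untrained test with a two-valued scalar projector succeeds when $n\ge480D/(\alpha\theta^2)$.

(iii) The test that rejects when $\max_k n^{-1}\sum_i\big(h(x_i[k])-h(y_i[k])\big)>\theta/2$ has both error probabilities at most $De^{-n\theta^2/16}$.

For fixed $\theta$ and $Q$, the best untrained Wasserstein test thus needs exponentially more observations than the test in (iii).

### B. Gaussian Mean Shifts and Trained Projectors

Now let $\nu=\mathcal N(0,I_D)$ and $\mu=\mathcal N(\delta,I_D)$. The likelihood ratios are unbounded, so we use a different argument. It bounds the Laplacian of the power as a function of $\delta$, and it handles any number of groups.

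**Lemma 2 (Laplacian Bound).** Let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_D)$ vectors. Let $\tau(g^n)$ take at most $e^H$ values, where $H\ge n$. Suppose that $\tau$ is separable in each of $G$ groups that partition $[n]$. Then every $\phi=\phi(\tau)\in[0,1]$ satisfies
$$
\Big|\mathbb E\Big[\phi\cdot\Big(\big\|\textstyle\sum_ig_i\big\|^2-nD\Big)\Big]\Big|\le9G^2\big(H+\sqrt{DH}\big).
$$

For an unrestricted test $\phi$, the left side can be of order $n\sqrt D$.

**Theorem 3 (Gaussian Lower Bound).** Let $\delta\sim\mathcal N(0,\sigma^2I_D/D)$, and set
$$
\Lambda=\sigma^2\left(\frac{n\ell}{D}+\sqrt{\frac{n\ell}{D}}+\sqrt{\frac{nn_0}{D}}\right).
$$
Under Assumption 1, every Wasserstein permutation test satisfies
$$
\mathbb E[p]\ge\frac12-72\Lambda,
$$
and, for each integer $1\le r\le N_p$,
$$
\mathbb P(p\le\alpha)\le\alpha+2r^{-1/3}+9(r+1)4^r\Lambda .
$$
Both bounds are averaged over $\delta$. In particular, the average power is asymptotically at most $\alpha$ when $\Lambda\to0$ and $N_p\to\infty$.

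**Corollary 2 (Sample Complexity).** Let $0<\theta\le1$, and consider all shifts with $\|\delta\|\ge\theta$.

(i) Under Assumption 1, success requires
$$
n\ge\frac{c_0}{\theta^2}\max\Big\{1,\ \frac{D}{\ell+n_0\theta^2}\Big\},
$$
where $c_0>0$ is an absolute constant.

(ii) Let $v$ be the difference of the training means, or a standard Gaussian vector if $n_0=0$. The test with projector $f(z)=\mathbf 1\{\langle v,z\rangle>0\}$ succeeds when
$$
n\ge\frac{C_\alpha}{\theta^2}\max\Big\{1,\ \frac{D}{1+n_0\theta^2}\Big\},
$$
where $C_\alpha$ depends only on $\alpha$.

The projector in (ii) maximizes the KPW objective for the rank-one kernel $f(z)f(z')$. In this model, therefore, $d=1$ and a rank-one kernel are optimal up to the factor $\ell$.

**Remark 2 (The Source of the Loss).** The classical statistic $\|\bar x-\bar y\|^2$ succeeds without training when $n\asymp\sqrt D/\theta^2$ [7, 8]. Up to a term that is invariant under relabeling, half of this statistic equals $n^{-2}\sum_{i,j}\|x_i-y_j\|^2$, the cost of the independent coupling. For constant $\theta$ and no training, optimizing the coupling thus raises the required sample size from order $\sqrt D$ to at least order $D/\ell$, whichever cost satisfying Assumption 1 is used.

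**Remark 3 (Several Projectors).** Suppose the statistic is a function of $R$ transport values, each satisfying Assumption 1. Examples are an average or a maximum over $R$ projectors. Listing the $R$ certificates proves Theorems 2 and 3 with $R\ell$ in place of $\ell$.

## V. THRESHOLDS CALIBRATED ON REFERENCE DATA

In the change-point procedure of [1], the projector and the threshold are both obtained from pre-change data. A monitored window $x^n$ is then compared with a reference block $y^n$. For one such comparison with blocks of equal length, Assumption 1 is unnecessary.

**Theorem 4 (Arbitrary Real Costs).** Suppose Assumption 2 holds. Let $c\ge0$ be any cost and $\chi$ any threshold. Assume that $(c,\chi,y^n)$ is independent of $(u,x^n)$, and that $\mathbb P(T>\chi)\le\alpha$ when $x^n\sim\nu^{\otimes n}$. Then, for every $\epsilon\in(0,1)$,
$$
\mathbb E_u\,\mathbb P_{x^n\sim\mu_u^{\otimes n}}(T>\chi)\le\alpha+\epsilon+2\sqrt{\kappa\,n\log(2n/\epsilon)}.
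$$

For the family (2), no pre-trained projector gives a single window power $0.9$ against every $k$ unless $n\log(2n)\gtrsim D/\theta^2$.

## VI. CONCLUSION

We proved limits on Wasserstein two-sample tests that hold uniformly over the ground cost, under a finite-precision assumption in the permutation case. In two basic high-dimensional models, a scalar projector with two values attains these limits up to the factor $\ell$.

Three questions remain. First, we do not know whether Assumption 1 can be removed for permutation tests. Second, Theorem 2 bounds the power by about $1/(2(1-\alpha))$. Reducing this to $\alpha$, as Theorem 3 does for Gaussians, would follow from a version of Lemma 1 for more than two groups. Third, our results do not cover entropic statistics, or the unsplit statistic that maximizes over the whole kernel ball on the test data. It would be useful to know how much entropic regularization removes the loss in Remark 2.

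## APPENDIX A. PRELIMINARY TECHNICAL RESULTS

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the variational inequality [20]
$$
\mathbb E_{P'}F\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^F. \tag{3}
$$
Suppose that $\mathbb E_P\exp\langle a,V-\mathbb E_PV\rangle\le\exp(s^2\|a\|^2/2)$ for all $a$. Optimizing (3) over linear $F$ gives
$$
\|\mathbb E_{P'}V-\mathbb E_PV\|^2\le2s^2\,\mathrm{KL}(P'\|P). \tag{4}
$$
We may take $s^2=1$ for a standard Gaussian or Rademacher vector. By Hoeffding's lemma, we may take $s^2=1/4$ for independent coordinates in $[-1/2,1/2]$.

Write $\mathsf I$ for mutual information. The chain rule gives three standard facts.

- **(I1)** If the $V_j$ are independent, then $\sum_j\mathsf I(V_j;M)\le\mathsf I((V_j)_j;M)$.
- **(I2)** If $X$ and $Z$ are independent and $\tau$ takes at most $e^H$ values, then $\mathsf I(X;\tau,Z)\le H$.
- **(I3)** If $X$ and $Y$ are independent given $(Z,V)$, then $\mathsf I(Z;X\mid V,Y)\le\mathsf I(Z;X\mid V)$.

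**Lemma 3 (Conditional Copies).** Let $X=(x_i)_{i\in I}$ be independent of $Z$, and let $\tau$ take at most $e^H$ values. Suppose the $x_i$ are independent given $(\tau,Z)$. Given $(\tau,Z)$, draw independent variables $x_i^{(s)}$, $s\ge1$, each with the conditional law of $x_i$. Let $U$ be independent of all these variables, and let $N_i=N_i(U)\ge1$ be integers with $\mathbb EN_i\le K$. Then
$$
M=\big(\tau,\ U,\ (x_i^{(s)})_{i\in I,\,s\le N_i}\big)
$$
satisfies $\mathsf I(Z;M)\le KH$.

*Proof.* Condition on $U$. Reveal $\tau$ first, and then the copies in lexicographic order of $(i,s)$. Before $x_i^{(s)}$ is revealed, we have seen $x_{i'}^{(1)}$ for all $i'<i$. By (I3), dropping all other copies from the conditioning can only increase the information in $x_i^{(s)}$. Its contribution is therefore at most $\mathsf I(Z;x_i\mid\tau,x_{<i})$. Averaging over $U$ gives
$$
\mathsf I(Z;M)\le\mathsf I(Z;\tau)+K\sum_i\mathsf I(Z;x_i\mid\tau,x_{<i})\le K\,\mathsf I(Z;\tau,X)\le KH. \qquad\blacksquare
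$$

**Lemma 4.** Let $X$ and $Z$ be independent standard Gaussian matrices, each with $D$ columns and at most $n$ rows. Suppose that $M$ determines $X$ and that $\mathsf I(Z;M)\le K$. Then $\bar Z=\mathbb E[Z\mid M]$ satisfies
$$
\mathbb E\|\bar ZX^{\mathrm T}\|_F^2\le18(n+D)K+1.
$$

*Proof.* By (4), $\mathbb E\|\bar Z\|_F^2\le2K$. The operator norm satisfies $\mathbb P(\|X\|>\sqrt n+\sqrt D+t)\le e^{-t^2/2}$ [21]. Hence $\mathbb P(\|X\|^2>3(n+D)+w)\le e^{-w/6}$ for $w\ge0$. For $\lambda=9(n+D)$, this gives $\mathbb E(\|X\|^2-\lambda)_+\le6e^{-(n+D)}$. Conditional Jensen's inequality and independence now yield
$$
\mathbb E\big[\|X\|^2\|\bar Z\|_F^2\big]\le2\lambda K+\mathbb E\big[(\|X\|^2-\lambda)_+\|Z\|_F^2\big]\le2\lambda K+6nDe^{-(n+D)}.
$$
The last term is at most $6e^{-2}<1$. $\blacksquare$

**Lemma 5.** Let $f$ take values in $\{0,1\}$, and suppose $\gamma=|\int f\,d\mu-\int f\,d\nu|>0$. The test with cost $|f(z)-f(z')|^2$ satisfies $\mathbb E[p]\le6/(n\gamma^2)$.

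*Proof.* Here $T$ is the absolute difference of the two sample means of $f$. Their difference has variance at most $1/(2n)$, so $\mathbb P(T\le\gamma/2)\le2/(n\gamma^2)$. The hypergeometric variance formula gives $\mathbb ET_1^2\le1/(2n-1)\le1/n$. Thus $\mathbb P(T_1\ge\gamma/2)\le4/(n\gamma^2)$. Adding the two bounds controls $\mathbb P(T_1\ge T)$. $\blacksquare$

Finally, fix the cost and suppose that both held-out samples come from $\nu$. Then $(T,T_1,\dots,T_r)$ is exchangeable. With $p_r=r^{-1}\sum_{t\le r}\mathbf 1\{T_t\ge T\}$, it follows that
$$
\mathbb P(T_1\ge T)\ge\frac12,\qquad \mathbb P(p_r\le a)\le a+\frac1{r+1}\quad(a\ge0). \tag{5}
$$

## APPENDIX B. TECHNICAL PROOFS IN SECTION III

### Proof of Theorem 1

Multiply all plans by $n$, so that the marginals equal one. Let $\mathcal T$ be a spanning tree of the complete bipartite graph on the rows and columns. For any marginals with equal totals, there is a unique, possibly signed, plan $\pi^{\mathcal T}$ supported on $\mathcal T$. Its entry on an edge is the net supply of the component containing the row endpoint after that edge is deleted.

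For $e\notin\mathcal T$, let the reduced cost $\rho_e$ be the alternating sum of costs around the cycle closed by $e$, with a plus sign on $e$. Every plan $\pi$ with the same marginals satisfies
$$
\langle c,\pi\rangle=\langle c,\pi^{\mathcal T}\rangle+\sum_{e\notin\mathcal T}\rho_e\pi_e. \tag{6}
$$

*Perturbation.* Give every row supply $1+\epsilon$. Give the last column demand $1+n\epsilon$ and all other columns demand one. Replace $c_{ij}$ by $c_{ij}+\epsilon2^{in+j}$.

An alternating sum of distinct powers of two is nonzero, and there are finitely many matrices and cycles. We can therefore choose $\epsilon\in(0,1/n)$, simultaneously for all $c\in\mathcal C^{n\times n}$, with two properties. Every perturbed cycle sum is nonzero, and it has the sign of the unperturbed sum whenever the latter is nonzero.

*A unique tree.* Since $0<n\epsilon<1$, the only vertex sets with zero perturbed net supply are the empty set and the whole graph. Every feasible perturbed plan therefore has connected support. An optimal extreme plan also has acyclic support, so its support is a spanning tree $\mathcal T(c)$.

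All perturbed reduced costs for this tree are positive. None is zero, and a negative one would allow an improvement along its cycle. Conversely, suppose that a tree has a positive perturbed plan and positive perturbed reduced costs. By (6), that plan is the unique optimum, so the tree is $\mathcal T(c)$.

*The boxes.* Classify matrices by $\mathcal T(c)$ and by their entries on it. A nonempty class is described by those entries and by one inequality $\rho_e>0$ for each $e\notin\mathcal T(c)$. With the tree entries fixed, this inequality involves only $c_e$. The class is therefore a box.

Rooting the tree and choosing a parent for every other vertex shows that there are at most $n^{2n-1}$ trees. Hence there are at most $(nQ)^{2n}$ classes.

*The value.* The unperturbed plan on $\mathcal T(c)$ has integer entries. Each is within $n\epsilon<1$ of a positive number, so each is nonnegative. The unperturbed reduced costs are also nonnegative. By (6), this plan is optimal for the original problem, and its value is determined by the class. $\blacksquare$

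### Proof of Proposition 1

Put $A_0=[n]$. For $t=0,\dots,r$, record the box containing the matrix $(c(z_i,z_j))_{i\in A_t,\,j\notin A_t}$. Let $\tau$ be the list of these boxes. It determines the statistics and takes at most $(nQ)^{2n(r+1)}$ values.

Group the indices in $[n]$ by their membership in $A_1,\dots,A_r$. A level set of $\tau$ is an intersection of constraints, each involving two points separated by some $A_t$. Two points of one group are never separated. Once all points outside a group are fixed, each constraint therefore involves at most one point of the group, and the level set is a product. $\blacksquare$

## APPENDIX C. TECHNICAL PROOFS IN SECTION IV

### Proof of Lemma 1

Let $J=[n]\setminus I$, $X=(x_i)_{i\in I}$ and $Z=(x_j)_{j\in J}$. Fix $u$ and write $\psi=\psi_u$. We use three laws for independent observations:

- under $P_{00}$, all points have law $\nu$;
- under $P_{10}$, the points in $I$ have law $\mu_u$ and those in $J$ have law $\nu$;
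- under $P_{11}$, all points have law $\mu_u$.

Superscripts denote marginals.

*Step 1: Switching the first group.* Put $b_i=\mathbb E_{00}[\psi(x_i)\mid\tau,Z]$. By separability in $I$, the density of $P_{10}^{\tau,Z}$ with respect to $P_{00}^{\tau,Z}$ is $\prod_i(1+b_i)$. We have $\mathbb E_{00}b_i=0$, and $-\log(1+b)\le-b+b^2$ for $|b|\le1/2$. Thus
$$
K_u:=\mathrm{KL}\big(P_{00}^{\tau,Z}\,\|\,P_{10}^{\tau,Z}\big)\le\sum_{i\in I}\mathbb E_{00}b_i^2.
$$
The conditional law of $x_i$ under $P_{00}$ does not depend on $u$. Applying (1) to it, and then (I1) and (I2), gives
$$
\mathbb E_uK_u\le\kappa\sum_{i\in I}\mathsf I(x_i;\tau,Z)\le\kappa H. \tag{7}
$$
Taking $I=[n]$ proves (i).

*Step 2: An intermediate law.* Define $\tilde P$ by drawing $(\tau,Z)$ from $P_{00}$ and then drawing $X$ from $P_{10}(\cdot\mid\tau,Z)$. Then
$$
\tilde P^\tau=P_{00}^\tau,\qquad \mathrm{KL}(\tilde P\|P_{10})=K_u.
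$$
Put $\beta_j=\mathbb E_{10}[\psi(x_j)\mid\tau,X]$ for $j\in J$. By separability in $J$, the density of $P_{11}^{\tau,X}$ with respect to $P_{10}^{\tau,X}$ is $\prod_j(1+\beta_j)$. Data processing gives
$$
\mathrm{KL}(P_0^\tau\|P_u^\tau)\le\mathrm{KL}\big(\tilde P^{\tau,X}\|P_{11}^{\tau,X}\big)\le K_u-\tilde{\mathbb E}\sum_j\log(1+\beta_j).
$$
Separability also gives $\mathbb E_{10}\prod_j(1-\beta_j)=\mathbb E_{10}\prod_j(1-\psi(x_j))=1$. By (3), therefore, $\tilde{\mathbb E}\sum_j\log(1-\beta_j)\le K_u$. For $|b|\le1/2$,
$$
-\log(1+b)=\log(1-b)-\log(1-b^2)\le\log(1-b)+\tfrac43b^2.
$$
Consequently,
$$
\mathrm{KL}(P_0^\tau\|P_u^\tau)\le2K_u+\tfrac43\tilde{\mathbb E}\|\beta\|^2.
$$

Now put $\tilde\beta_j=\tilde{\mathbb E}[\psi(x_j)\mid\tau,X]$. Under $P_{10}(\cdot\mid\tau,X)$, the variables $\psi(x_j)$ are independent and lie in $[-1/2,1/2]$. Inequality (4) and the chain rule for relative entropy give $\tilde{\mathbb E}\|\tilde\beta-\beta\|^2\le K_u/2$. Hence $\tilde{\mathbb E}\|\beta\|^2\le2\tilde{\mathbb E}\|\tilde\beta\|^2+K_u$, and
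$$
\mathrm{KL}(P_0^\tau\|P_u^\tau)\le\tfrac{10}3K_u+\tfrac83\tilde{\mathbb E}\|\tilde\beta\|^2. \tag{8}
$$

*Step 3: One collection of lists for all alternatives.* Draw $(\tau,Z)$ from $P_{00}$, and let $\prod_iC_i$ be the corresponding level set in $X$. Draw independent copies $x_i^{(s)}\sim\nu(\cdot\mid C_i)$. Independently, draw uniform variables $U_i^{(s)}$ on $[0,1]$. Let
$$
N_i=\min\{s:U_i^{(s)}\le1/3\},
$$
so that $\mathbb EN_i=3$. Define $M$ as in Lemma 3. The law of $(Z,M)$ does not depend on $u$, and $\mathsf I(Z;M)\le3H$.

For a given $u$, select for each $i$ the first copy such that
$$
U_i^{(s)}\le\tfrac23\big(1+\psi_u(x_i^{(s)})\big).
$$
The right side lies in $[1/3,1]$, so the selected index is at most $N_i$. The selected vector $X$ is therefore a function of $M$ and $u$.

This procedure is rejection sampling. Given $(\tau,Z)$, the selected points are independent with laws $\mu_u(\cdot\mid C_i)$. Thus $(\tau,Z,X)$ has law $\tilde P$. Jensen's inequality gives
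$$
\tilde{\mathbb E}\|\tilde\beta\|^2\le\sum_{j\in J}\mathbb E\big(\mathbb E[\psi_u(x_j)\mid M]\big)^2.
$$
We average over $u$, apply (1) to the conditional law of each $x_j$ given $M$, and use (I1):
$$
\mathbb E_u\tilde{\mathbb E}\|\tilde\beta\|^2\le\kappa\,\mathsf I(Z;M)\le3\kappa H.
$$
Together with (7) and (8), this gives the bound $(10/3+8)\kappa H\le12\kappa H$. $\blacksquare$

### Proof of Theorem 2

Condition on $c$, $y^n$ and $A_1$, which are independent of $(u,x^n)$. Apply Proposition 1 with $r=1$, and then Lemma 1(ii) with $H=4n\ell$. By Pinsker's and Jensen's inequalities, the probability of $T_1\ge T$ differs from its null value, on average over $u$, by at most $\sqrt{24\kappa n\ell}$. Remove the conditioning and use (5). $\blacksquare$

### Proof of Corollary 1

(i) Under $\nu$, the vector $(h(x[k]))_k$ is Rademacher. By (4), a prior $\Pi$ on $[D]$ satisfies (1) with $\kappa=2\theta^2\max_k\Pi(k)$.

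Start from the uniform prior, condition on the training data, and apply Theorem 2 with the posterior. The expected largest posterior probability is $\rho$, which equals $1/D$ when $n_0=0$. Jensen's inequality gives
$$
\mathbb E[p]\ge\tfrac12-5\sqrt{2\theta^2\rho\,n\ell}.
$$
Success requires $\mathbb E[p]\le0.2$. Hence $\theta^2\rho\,n\ell\ge0.0018>1/600$.

(ii) Take $f(x)=\mathbf 1\{\sum_kh(x[k])>0\}$. Against every $\mu_k$, the gap in Lemma 5 is
$$
\gamma=\frac\theta2\binom{D-1}{\lfloor D/2\rfloor}2^{-(D-1)}\ge\frac{\theta}{\sqrt{8D}}.
$$
Thus $\mathbb E[p]\le48D/(n\theta^2)\le\alpha/10$. Markov's inequality gives success.

(iii) Each difference of means is sub-Gaussian with variance proxy $2/n$. Its mean is zero under the null, and it is $\theta$ in the changed coordinate. Hoeffding's inequality and a union bound give the claim. $\blacksquare$

### Proof of Lemma 2

We split $\|\sum_ig_i\|^2-nD$ into diagonal terms, pairs within a group, and pairs from different groups. We use repeatedly that $|\mathbb E[\phi F]|\le\frac12(\mathbb EF^2)^{1/2}$ when $\mathbb EF=0$.

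*Diagonal terms.* The sum $\sum_i(\|g_i\|^2-D)$ has variance $2nD$. Its contribution is at most $\sqrt{nD/2}$.

*Pairs within a group $I$.* Let $\bar g_i$ be the conditional mean of $g_i$ given $\tau$ and the points outside $I$. By separability, the conditional mean of $\sum_{i\ne i'\in I}\langle g_i,g_{i'}\rangle$ is
$$
\Big\|\sum_{i\in I}\bar g_i\Big\|^2-\sum_{i\in I}\|\bar g_i\|^2.
$$
This difference has mean zero, so its two nonnegative terms have equal expectations. By (4) and (I2), the second has expectation at most $2H$. The contribution of $I$ is therefore at most $2H$ in absolute value.

*Pairs from different groups $I$ and $J$.* Fix the points in all other groups. Let $X$ and $Z$ be the matrices with rows $(g_i)_{i\in I}$ and $(g_j)_{j\in J}$. Write $S_I$ and $S_J$ for the corresponding sums. Put $V=ZS_I\in\mathbb R^J$, so that $\langle S_I,S_J\rangle=\sum_jV_j$, and let $\bar V=\mathbb E[V\mid\tau,X]$.

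By separability in $J$, we have $\mathbb E[\bar V_j\bar V_{j'}]=\mathbb E[V_jV_{j'}]=0$ for $j\ne j'$. Since $\phi$ is a function of $\tau$,
$$
\big|\mathbb E[\phi\langle S_I,S_J\rangle]\big|=\Big|\mathbb E\Big[\phi\sum_j\bar V_j\Big]\Big|\le\tfrac12\big(\mathbb E\|\bar V\|^2\big)^{1/2}. \tag{9}
$$

Let $X'$, with rows $g_i'$, be an independent copy of $X$ given $(\tau,Z)$. Put
$$
V'=Z\sum_{i\in I}g_i',\qquad \bar X=\mathbb E[X\mid\tau,Z],\qquad Y=Z\sum_{i\in I}\bar g_i,
$$
where the $\bar g_i$ are the rows of $\bar X$. Since $\mathbb E[V'\mid\tau,Z,X]=Y$,
$$
\bar V=\mathbb E[Y\mid\tau,X]+\mathbb E[V-V'\mid\tau,X]. \tag{10}
$$

For the first term, separability in $I$ gives $\mathbb E\langle Z\bar g_i,Z\bar g_{i'}\rangle=\mathbb E\langle Zg_i,Zg_{i'}\rangle=0$ for $i\ne i'$. Apply Lemma 4 with the two matrices interchanged, $M=(\tau,Z)$ and $K=H$. This gives
$$
\mathbb E\|Y\|^2=\mathbb E\|Z\bar X^{\mathrm T}\|_F^2\le19(n+D)H. \tag{11}
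$$

For the second term, let $M=(\tau,X,X')$ and $\bar Z=\mathbb E[Z\mid M]$. Then
$$
\mathbb E[V-V'\mid M]=\sum_{i\in I}\bar Z(g_i-g_i').
$$
By separability in $I$, exchanging $g_i$ with $g_i'$ for a single $i$ preserves the law of $(\tau,Z,X,X')$. It therefore leaves $\bar Z$ unchanged almost surely. The exchange reverses the sign of the $i$-th summand and fixes the others, so the summands are orthogonal.

Lemma 3 gives $\mathsf I(Z;M)\le2H$. By orthogonality and Lemma 4,
$$
\mathbb E\big\|\mathbb E[V-V'\mid M]\big\|^2\le4\,\mathbb E\|\bar ZX^{\mathrm T}\|_F^2\le4\cdot37(n+D)H. \tag{12}
$$
Conditional expectation is a contraction in $L^2$. Combining (9)–(12), we obtain
$$
\big|\mathbb E[\phi\langle S_I,S_J\rangle]\big|\le\tfrac12\big(\sqrt{19}+2\sqrt{37}\big)\sqrt{(n+D)H}\le9\sqrt{(n+D)H}.
$$

*Total.* The sum of all contributions is at most
$$
\sqrt{nD/2}+2GH+9G(G-1)\sqrt{(n+D)H}.
$$
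Since $H\ge n$, this is at most $9G^2(H+\sqrt{DH})$. $\blacksquare$

### Proof of Theorem 3

Condition on the training data and on the randomness of the training rule. The cost is then fixed. The posterior of $\delta$ is $\mathcal N(\hat\delta,wI_D)$, where
$$
w=\frac1{D/\sigma^2+n_0}\le\frac{\sigma^2}D,\qquad \mathbb E\|\hat\delta\|^2=\sigma^2-Dw\le\frac{n_0\sigma^4}{D}.
$$

Let $\phi\in[0,1]$ be a function of $(T,T_1,\dots,T_r)$. Let $F(a)$ be its expectation with this fixed cost when the held-out $x_i$ have law $\mathcal N(a,I_D)$. The function $F$ is smooth with bounded derivatives. Differentiating the Gaussian density gives
$$
\Delta F(a)=\mathbb E_a\Big[\phi\cdot\Big(\big\|\textstyle\sum_i(x_i-a)\big\|^2-nD\Big)\Big].
$$
Condition further on $y^n$ and the permutations, and put $g_i=x_i-a$. Proposition 1 and Lemma 2 apply with $H=2(r+1)n\ell\ge n$. Uniformly in $a$, they give
$$
|\Delta F(a)|\le9\cdot4^r\big(H+\sqrt{DH}\big).
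$$

For $\xi\sim\mathcal N(0,I_D)$, the heat equation gives
$$
\mathbb E_\xi F(\hat\delta+\sqrt w\,\xi)-F(\hat\delta)=\frac12\int_0^w\mathbb E_\xi\,\Delta F(\hat\delta+\sqrt t\,\xi)\,dt.
$$
Pinsker's inequality gives $|F(\hat\delta)-F(0)|\le\sqrt n\,\|\hat\delta\|/2$. Averaging over the training stage, we find
$$
|\mathbb E\phi-\mathbb EF(0)|\le\frac{9\cdot4^r\sigma^2}{2D}\big(H+\sqrt{DH}\big)+\frac{\sigma^2}2\sqrt{\frac{nn_0}D}\le9(r+1)4^r\Lambda. \tag{13}
$$

The value $F(0)$ is a null expectation, so (5) applies to it. Taking $r=1$ and $\phi=\mathbf 1\{T_1\ge T\}$ proves the first claim.

For the second claim, note that the $N_p$ indicators defining $p$ are exchangeable. Given $p$, the variable $p_r$ therefore has mean $p$ and variance at most $1/(4r)$. For $\epsilon>0$, Chebyshev's inequality gives
$$
\mathbb P(p\le\alpha)\le\mathbb P(p_r\le\alpha+\epsilon)+\frac1{4r\epsilon^2}.
$$
Apply (13) and (5) to $\phi=\mathbf 1\{p_r\le\alpha+\epsilon\}$, with $\epsilon=(2r)^{-1/3}$. The claim follows because $\epsilon+(4r\epsilon^2)^{-1}+(r+1)^{-1}\le2r^{-1/3}$. $\blacksquare$

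### Proof of Corollary 2

(i) Take $\sigma=10\theta$. The Chernoff bound $\mathbb P(\chi_D^2\le tD)\le(te^{1-t})^{D/2}$ at $t=0.01$ gives $\mathbb P(\|\delta\|<\theta)<0.17$. A successful test therefore has $\mathbb E[p]\le0.37$, and Theorem 3 forces $\Lambda\ge0.13/72$.

It follows that one of $n\ell\theta^2$, $n\ell\theta^4$ and $nn_0\theta^4$ is at least an absolute constant times $D$. Since $\theta\le1$, we obtain $n\theta^2(\ell+n_0\theta^2)\gtrsim D$.

Next fix any $\delta$ with $\|\delta\|=\theta$ and condition on the chosen cost. Pinsker's inequality and (5) give $\mathbb E[p]\ge1/2-\sqrt n\,\theta/2$. Success thus also requires $n\theta^2\ge0.36$.

(ii) After rescaling, $v\sim\mathcal N(\sqrt{n_0/2}\,\delta,I_D)$. Put $s=\sqrt{n_0/2}\,\|\delta\|$ and $m=|\langle v,\delta\rangle|/\|v\|$. Then $m=\|\delta\|\,|s+\xi_1|/\|v\|$ with $\xi_1\sim\mathcal N(0,1)$. Given $v$, the gap in Lemma 5 is
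$$
\gamma=\Phi(m)-\tfrac12\ge\tfrac13\min\{1,m\},
$$
where $\Phi$ is the standard normal distribution function.

Let $\epsilon=\alpha/40$. If $s\ge2/\sqrt\epsilon$, then $|s+\xi_1|\ge s/2$ with probability at least $1-\epsilon$, by Chebyshev's inequality. Otherwise, $|s+\xi_1|\ge\epsilon$ with probability at least $1-\epsilon$, because the normal density is below $1/2$. By Markov's inequality, $\|v\|^2\le(D+s^2)/\epsilon$ with probability at least $1-\epsilon$.

Hence, with probability at least $1-2\epsilon$,
$$
m^2\ge c_\alpha\|\delta\|^2\,\frac{1+s^2}{D+s^2}
$$
for some $c_\alpha>0$. The right side increases with $\|\delta\|$. On this event, therefore,
$$
\gamma^2\ge c_\alpha'\,\theta^2\min\{1,(1+n_0\theta^2)/D\}.
$$
For sufficiently large $C_\alpha$, Lemma 5 gives $\mathbb E[p]\le2\epsilon+\alpha/20=\alpha/10$. Markov's inequality gives success. $\blacksquare$

## APPENDIX D. TECHNICAL PROOFS IN SECTION V

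### Proof of Theorem 4

Condition on $(c,\chi,y^n)$, and let $K=\lceil2n^2/\epsilon\rceil$. For each column $j$, let $V_j=c(x,y_j)$ with $x\sim\nu$. Form a grid consisting of zero and the quantiles of $V_j$ of orders $1/K,\dots,(K-1)/K$. Let $\underline V_j$ be $V_j$ rounded down to this grid. For every real $s$,
$$
\nu(\underline V_j\le s<V_j)\le1/K. \tag{14}
$$
Indeed, the event is empty for $s<0$. Otherwise it places $V_j$ strictly between the last grid point not exceeding $s$ and the next grid point, taken to be $+\infty$ if there is none. Under $\mu_u$, the same event has probability at most $3/(2K)$.

Round the cost matrix one row at a time, and call the final transport value $\underline T$. Consider the step at which row $i$ is rounded. Since a permutation attains the optimum, $n$ times the current value equals $\min_j(c_{ij}+w_j)$. Here $w_j$ is the optimal assignment cost with row $i$ and column $j$ deleted.

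The value exceeds $\chi$ exactly when $c_{ij}>n\chi-w_j$ for all $j$. Given $u$, these thresholds are independent of $x_i$. By (14), rounding row $i$ changes the decision with probability at most $3n/(2K)$. Summing over rows gives, for every $u$,
$$
\mathbb P_u(T>\chi)\le\mathbb P_u(\underline T>\chi)+\epsilon.
$$

The rounded entries lie in a fixed set of at most $nK$ values. Let $\tau$ be the box from Theorem 1 that contains the rounded matrix. Row $i$ depends only on $x_i$, so $\tau$ is separable in $[n]$. It takes at most $e^H$ values, where
$$
H=2n\log(n^2K)\le8n\log(2n/\epsilon).
$$
Lemma 1(i), Pinsker's inequality and $\underline T\le T$ now give
$$
\mathbb E_u\mathbb P_u(\underline T>\chi)\le\mathbb P_0(\underline T>\chi)+\sqrt{\kappa H/2}\le\mathbb P_0(T>\chi)+2\sqrt{\kappa n\log(2n/\epsilon)}.
$$
Averaging over $(c,\chi,y^n)$ completes the proof. $\blacksquare$
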